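# Optimal Investment to Minimize the Probability of Drawdown in a Market with Two-Sided Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fund pays out at a continuous, non-decreasing rate in its value. Its manager minimizes the probability that this value ever falls to a fraction $\alpha$ of its running maximum. Asset returns have a non-degenerate Brownian part and compound Poisson jumps of either sign with finite variance, and positions lie in a closed cone. We identify the maximal survival probability as the largest solution of a nonlocal boundary-value problem, and as the only solution when the safe level is finite. We characterize all optimal strategies, and we construct one when some allowed portfolio has positive excess drift between jumps. The result contains the Black–Scholes theorem of Angoshtari, Bayraktar, and Young. If some allowed portfolio has positive expected excess return, then their conclusion that the ruin-minimizing rule also minimizes drawdown holds for all payouts with a finite safe level exactly when no allowed portfolio can jump upward.

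## 1. Introduction

We study a fund whose payout depends on its value and whose manager wants to avoid *drawdown*, a fall of that value to a fraction $\alpha$ of its running maximum. The risky assets may jump in either direction, so the maximum itself may jump.

For controlled diffusions, Pestien and Sudderth (1985) showed that ruin is least likely when the ratio of drift to variance is maximized. Bäuerle and Bayraktar (2014) extended this to drawdown when the controls do not depend on the state. The closest work to ours is Angoshtari, Bayraktar, and Young (2016a), henceforth ABY. Their Theorem 3.1 gives the minimum probability of drawdown in a Black–Scholes market with a general payout, and shows that the ruin-minimizing strategy attains it. Chen et al. (2015) and Angoshtari et al. (2016b) treat an exponential lifetime in the same market. They find that mortality can make it optimal to freeze the maximum.

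Less is known when there are jumps. Azcue et al. (2023) use viscosity solutions to study drawdown under optimal reinsurance, where all jumps are downward and the maximum is continuous. Landriault et al. (2017) allow jumps of both signs, but their processes are uncontrolled.

We extend the theorem of ABY to several assets with a non-degenerate Brownian part, two-sided compound Poisson jumps of finite variance, and cone constraints. Our assumption on the payout is theirs. The main result, Theorem 3.5, characterizes the value and gives the exact loss incurred by any strategy. We do not assume that a smooth solution exists; we prove the regularity that we use. We obtain three consequences.

- If the fund cannot jump upward, then the value is given by a product formula. Whenever survival is possible, a strategy is optimal exactly when it follows the ruin-minimizing rule for the current floor.
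- If the fund can jump upward and some portfolio has positive expected excess return, then that rule fails for a suitable payout. Every optimal strategy then refuses to let the maximum rise continuously from certain levels, although the horizon is infinite.
- For a constant payout, a small fund at its maximum $m$ survives with optimal probability $m^{1/(1-\alpha)+o(1)}$ without upward jumps, and $m^{\min\{2,\,1/(1-\alpha)\}+o(1)}$ with them.

We do not obtain a closed form when there are upward jumps.

Several ideas are borrowed. The product formula goes back to Lehoczky (1977), and Landriault et al. (2017) prove it for uncontrolled processes with downward jumps. Hipp and Plum (2000) and Schmidli (2002) treat ruin equations as initial-value problems. Deriving smoothness from concavity and viscosity inequalities is familiar in portfolio theory; see Zariphopoulou (1994). The time change in Proposition 3.4 is the classical one for sticky Brownian motion; see Engelbert and Peskir (2014).

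Section 2 states the problem and gives preliminary estimates. Section 3 proves a verification lemma and the main theorem. Section 4 studies the effect of upward jumps on the optimally controlled fund.

## 2. Problem statement and preliminary results

The riskless asset earns interest at the rate $r>0$. The cumulative excess returns of $n$ risky assets are
$$X_t=bt+\sigma B_t+Q_t .$$
Here $b\in\mathbf R^n$, the matrix $\sigma$ is invertible, and $B$ is an $n$-dimensional Brownian motion. The process $Q$ is an independent compound Poisson process with Lévy measure $\nu$, where
$$\lambda=\nu(\mathbf R^n)<\infty,\qquad \int|z|^2\,\nu(dz)<\infty .$$
Thus, $b$ is the excess drift between jumps, and $\bar b=b+\int z\,\nu(dz)$ is the expected excess return.

The vector $\pi_t$ of amounts invested lies in a closed cone $\mathcal K\ne\{0\}$. For example, $\mathcal K=\mathbf R^n$ means no constraint, and $\mathcal K=[0,\infty)^n$ forbids short sales. We say that *the fund can jump upward* if $\nu\{z:\pi\cdot z>0\}>0$ for some $\pi\in\mathcal K$.

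**Assumption 2.1.** The payout rate $c$ is continuous, non-negative, and non-decreasing on $(0,\infty)$. There is a *safe level* $w_s\in(0,\infty]$ such that $\ell(w):=c(w)-rw$ is positive on $(0,w_s)$ and negative on $(w_s,\infty)$.

Set $c(w)=c(0+)$ for $w\le0$. The value of the fund and its maximum satisfy
$$dW_t=-\ell(W_t)\,dt+\pi_t\cdot dX_t,\qquad W_0=w,\qquad M_t=m\vee\sup_{s\le t}W_s. \tag{2.1}$$

An *admissible strategy* is a predictable $\mathcal K$-valued process with $\int_0^t|\pi_s|^2ds<\infty$ for all $t$. It may be defined on any filtered space on which $X$ is a Lévy process relative to the filtration. Because $-\ell$ is continuous and one-sided Lipschitz, (2.1) has a unique solution. Once $W\ge w_s$, we take $\pi=0$, which keeps $W$ from falling.

We use two standard operations on strategies (compare Stroock and Varadhan, 1979, Section 6.1). Conditionally on the past at a stopping time, the remainder of an admissible strategy is admissible. Also, at a stopping time one may switch to any of countably many admissible strategies, chosen according to the past.

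We treat drawdown and ruin together. Let the *floor* be either $\xi(m)=\alpha m$ with $\alpha\in(0,1)$, or $\xi(m)\equiv a$ with $a\in(0,w_s)$. Define
$$\tau=\inf\{t\ge0:W_t\le\xi(M_t)\},\qquad \phi(w,m)=\inf_\pi\mathbf P^{w,m}(\tau<\infty),$$
and write
$$V=1-\phi,\qquad u(m)=V(m,m).$$
For the constant floor $a$, the function $V$ does not depend on $m$, and we denote it by $U_a(w)$.

If $\alpha m<w<w_s\le m$, the drawdown problem is the ruin problem with $a=\alpha m$. It is therefore enough to work on
$$\mathbf D=\{(w,m):\ \xi(m)\le w\le m,\ \ \xi(m)<m<w_s\}.$$
We extend $V$, and any candidate $h$ for it, by
$$h(x,m)=0\ \text{ if }x<\xi(m),\qquad h(x,m)=h(x,x)\ \text{ if }m<x<w_s,\qquad h=1\ \text{ if }x\ge w_s. \tag{2.2}$$
The generator is $\mathcal L^\pi=\mathcal A^\pi+\mathcal J^\pi$, in which
$$\mathcal A^\pi f=(\pi\cdot b-\ell(w))f_w+\tfrac12|\sigma^\top\pi|^2f_{ww},\qquad \mathcal J^\pi f=\int\big[f(w+\pi\cdot z,m)-f(w,m)\big]\nu(dz).$$
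Below, $C$ and $\varepsilon_0$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Let $0<a<w<N<w_s$, and let $S$ be the exit time of $W$ from $(a,N)$. Then*
$$\mathbf E\int_0^S(1+|\pi_t|^2)\,dt\le C,\qquad \mathbf P(W_S\ge N)\le C(w-a),$$
*where $C$ is independent of $w$ and $\pi$ and is locally bounded in $(a,N)$.*

*Proof.* Let $f(x)=e^{-k(x-a)^+}$. Since $\mathcal J^\pi f\ge-\lambda f$, on $(a,N)$ we have
$$\mathcal L^\pi f\ge f\left[k\min_{[a,N]}\ell-\lambda-|\sigma^{-1}b|^2+\tfrac14k^2|\sigma^\top\pi|^2\right].$$
For large $k$, this is at least $\varepsilon_0(1+|\pi|^2)$. Itô's formula, localization, and $0<f\le1$ give the first bound. They also give $\mathbf E[1-f(W_S)]\le1-f(w)\le k(w-a)$, which implies the second. $\square$

For $m<N<w_s$, let $T_N=\inf\{t:W_t\ge N\}$, and put $\zeta=\lim_{N\uparrow w_s}\tau\wedge T_N$. Then
$$\mathbf P(T_N<\tau)\downarrow\mathbf P(\tau=\infty)\qquad\text{as }N\uparrow w_s. \tag{2.3}$$
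Indeed, $\tau\wedge T_N$ is finite by Lemma 2.1. If $T_N<\tau$ for all $N$ and $\zeta<\infty$, then $w_s<\infty$, and $W_\zeta\ge w_s$ by quasi-left-continuity. Hence $\tau=\infty$.

**Lemma 2.2.** *Let $a>0$, and let $S_j$ be increasing stopping times. Suppose that each $\pi\mathbf 1_{[0,S_j]}$ is admissible and that $a<W<w_s$ on $[0,S_j)$. Then $\pi$, set equal to $0$ outside $\bigcup_j[0,S_j]$, is admissible.*

*Proof.* For $f(x)=\log((x\vee a)/a)$ and $a<w<w_s$,
$$\mathcal L^\pi f\le C\frac{|\pi|}w-\frac{|\sigma^\top\pi|^2}{2w^2}\le C'-\varepsilon_0\frac{|\pi|^2}{w^2}.$$
Fix $t$. The process $f(W_s)+\varepsilon_0\int_0^s|\pi_v/W_v|^2dv+C'(t-s)$, $s\le t$, stopped at $S_j$, is a non-negative supermartingale. By the maximal inequality, the supremum of $W$ and the integral of $|\pi/W|^2$ over $[0,t\wedge S_j]$ are bounded in probability, uniformly in $j$. Thus, $\sup_j\int_0^{t\wedge S_j}|\pi_s|^2ds<\infty$ almost surely. $\square$

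**Proposition 2.3.**

1. *$V(\cdot,m)$ is non-decreasing and concave on $[\xi(m),m]$, and $V$ is non-increasing in $m$.*
2. *$V$ is locally Lipschitz on $\mathbf D$, and its extension (2.2) is continuous.*
3. *For every admissible strategy and every finite stopping time $S\le\tau$,*
$$\mathbf P(\tau=\infty)\le\mathbf E\,V(W_S,M_S)\le V(w,m). \tag{2.4}$$

*Proof.* (1) Raising $m$ can only bring $\tau$ forward. Holding $\pi=0$ takes the fund to any lower value without changing $M$, so $V$ is non-decreasing in $w$.

Let $\xi(m)\le w_1<w<w_2\le m$, and hold the position $je$ with $0\ne e\in\mathcal K$. As $j\to\infty$, the process $W_{t/j^2}$, up to its exit from $(w_1,w_2)$, converges in law to a driftless Brownian motion. The probability of a jump before the exit tends to $0$. Hence the fund exits exactly at $w_2$ with limiting probability $(w-w_1)/(w_2-w_1)$, and exactly at $w_1$ with the complementary limiting probability. Switching at the exit to nearly optimal strategies proves concavity.

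(2) Lemma 2.1 gives $V(w,m)\le C(w-\xi(m))$, locally uniformly in $m$. By (1), $V$ is then locally Lipschitz in $w$.

Next, use the same strategy from $(w,m)$ and from $(w,m')$, where $m'>m$. Let $\tau'\le\tau$ be the failure time for $m'$. On $\{\tau'<\tau\}$, we have $M_{\tau'}<m'$ and $W_{\tau'}\le\xi(m')$. Conditioning at $\tau'$ gives
$$0\le V(w,m)-V(w,m')\le C(\xi(m')-\xi(m)).$$
Finally, if $w_s<\infty$, the gamble in (1) gives $u(x)\ge(x-\xi(w_s))/(w_s-\xi(w_s))$, which tends to $1$ as $x\uparrow w_s$.

(3) The first inequality follows by conditioning at $S$. For the second, suppose that $S<\tau$ and $W_S<w_s$. From a countable dense subset of $\mathbf D$, choose $(w',m')$ with $w'<W_S$, $m'>M_S$, and $V(w',m')\ge V(W_S,M_S)-\varepsilon$. Hold $\pi=0$ until $W=w'$, and then use an $\varepsilon$-optimal strategy for $(w',m')$. Let $\varepsilon\downarrow0$. $\square$

## 3. Minimum probability of drawdown

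For a function $h$ and a slope $p>0$, define
$$H[h](w,m,p)=\sup_{\pi\in\mathcal K\setminus\{0\}}\frac{2\big[(\pi\cdot b-\ell(w))\,p+\mathcal J^\pi h(w,m)\big]}{|\sigma^\top\pi|^2}. \tag{3.1}$$
Suppose that $h$ takes values in $[0,1]$, is locally Lipschitz on $\mathbf D$, and has a continuous extension. Then $\mathcal J^\pi h$ is continuous in $(w,m,\pi)$, and $|\mathcal J^\pi h|\le\min(\lambda,C|\pi|)$ on compact subsets of $\mathbf D$. On such a subset and for bounded $p$, the quotient in (3.1) is negative when $|\pi|<\varepsilon_0p$, and it tends uniformly to $0$ as $|\pi|\to\infty$. It follows that $H[h]$ is continuous for $p>0$, and that on these sets
$$0\le H[h](w,m,p)\le C/p. \tag{3.2}$$

**Definition.** A function $h:\mathbf D\to[0,1]$ is a *solution* if it satisfies the following conditions.

(i) $h$ is locally Lipschitz, and its extension (2.2) is continuous. The function $h(\cdot,m)$ is non-decreasing and concave on $[\xi(m),m]$, and $h_w$ exists and is continuous on $\mathbf D$.

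(ii) Where $h_w>0$, the derivative $h_{ww}$ exists and
$$-h_{ww}=H[h](w,m,h_w). \tag{3.3}$$
Where $h_w=0$ and $w<m$, we have $\mathcal J^\pi h\le0$ for all $\pi\in\mathcal K$.

(iii) With $u_h(m)=h(m,m)$,
$$h_w(m,m)=\big(u_h'(m)\big)^+\qquad\text{for almost every }m. \tag{3.4}$$

We set $h_{ww}=0$ where $h_w=0$. Then (ii) gives $\mathcal L^\pi h\le0$ for all $\pi\in\mathcal K$, except possibly on the diagonal $w=m$.

We begin with a verification lemma. Let $M^c$ denote the continuous part of $M$.

**Lemma 3.1.** *Let $h$ be a solution, and let $\pi$ be admissible. Then*
$$R^h_t=\int_0^t(-\mathcal L^{\pi_s}h)(W_s,M_s)\,ds+\int_0^t\big(u_h'(M_s)\big)^-\,dM^c_s$$
*is non-decreasing up to time $\zeta$. For $m<N<w_s$ and $T=\tau\wedge T_N$,*
$$\mathbf E\,h(W_T,M_T)=h(w,m)-\mathbf E\,R^h_T. \tag{3.5}$$

*Proof.* By the occupation-time formula for $M-W$, we have $\pi_t=0$ for almost every $t$ with $W_t=M_t$. Since $\mathcal L^0h=-\ell h_w\le0$, the process $R^h$ is non-decreasing.

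Let $\mathbf D_N=\{(x,y)\in\mathbf D:m\le y\le N\}$, and suppose that $F$, $F_w$, and $F_{ww}$ are continuous on $\mathbf D_N$. We claim that, between jumps and before $T$,
$$dF(W,M)=F_w\,dW+\tfrac12F_{ww}|\sigma^\top\pi|^2dt+d\Lambda_F(M), \tag{3.6}$$
where $\Lambda_F(y)=F(y,y)-\int_m^yF_w(x,x)\,dx$. For smooth $F$, this is Itô's formula, because $\Lambda_F'(y)=F_m(y,y)$. In general, write
$$F(x,y)=F(y,y)+F_w(y,y)(x-y)+\int_y^x(x-v)F_{ww}(v,y)\,dv,$$
and approximate $F(y,y)$, $F_w(y,y)$, and $F_{ww}$ uniformly by polynomials. Then $F$, $F_w$, $F_{ww}$, and $\Lambda_F$ are all approximated uniformly, and (3.6) passes to the limit.

For $\varepsilon>0$, define $\chi$ by $\chi(0)=0$ and $\chi'(p)=\min\{1,(p/\varepsilon-1)^+\}$. Apply (3.6) to
$$F(x,y)=\int_{\xi(y)}^x\chi(h_w(v,y))\,dv .$$
Its second derivative $\chi'(h_w)h_{ww}$ is continuous by (3.3), and it decreases to $h_{ww}$ as $\varepsilon\downarrow0$. Also, $F\to h$ and $F_w\to h_w$ uniformly. By monotone convergence, (3.6) holds for $h$. By (3.4), $\Lambda_h'=-(u_h')^-$ almost everywhere.

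By (2.2), the jumps of $h(W,M)$ have compensator $\int\mathcal J^\pi h\,dt$. The Brownian integral up to $T$ has mean zero by Lemma 2.1. Taking expectations gives (3.5). $\square$

**Corollary 3.2.** *Let $h$ be a solution, and let $\varepsilon>0$. There is a piecewise constant strategy, adapted to $X$, with $\mathbf P(\tau=\infty)\ge h(w,m)-\varepsilon$. In particular, $h\le V$. If $w_s<\infty$, then $h=V$.*

*Proof.* Fix $N\in(m,w_s)$ and $\varepsilon'>0$. To a point of $\mathbf D_N$ with $h_w=0$, assign the position $\pi=0$. To a point with $h_w>0$, assign a position with $\mathcal L^\pi h>-\varepsilon'|\pi|^2$, which exists by (3.3). In a neighborhood of each point, the assigned position satisfies
$$\mathcal L^\pi h\ge-\varepsilon'(1+|\pi|^2),\qquad\text{and either }\pi=0\text{ or }h_w>0. \tag{3.7}$$
By compactness, there are $\rho>0$ and a Borel assignment with finitely many values such that (3.7) holds within distance $\rho$ of each point.

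Hold the assigned position until $(W,M)$ has moved by $\rho$, and then update it. The positions are bounded, so the updates do not accumulate in finite time. Since $M$ does not increase while $\pi=0$, conditions (3.4) and (3.7) show that the second integral in $R^h$ vanishes. By Lemma 2.1, $\mathbf ER^h_{\tau\wedge T_N}\le C_N\varepsilon'$.

Now take $N_j\uparrow w_s$. Use this construction up to $T_{N_1}$, and then between successive times $T_{N_j}$, with tolerances satisfying $C_{N_j}\varepsilon'_j\le2^{-j}\varepsilon$. The resulting strategy is admissible by Lemma 2.2. By (3.5), $\mathbf P(T_{N_j}<\tau)\ge h(w,m)-\varepsilon$ for every $j$, and (2.3) gives the first claim.

For any admissible strategy, (3.5) also gives
$$\mathbf P(T_N<\tau)\,\inf_{x\ge N}h(x,x)\le h(w,m).$$
If $w_s<\infty$, the infimum tends to $1$ as $N\uparrow w_s$. Thus, $V\le h$. $\square$

Next, we show that the value function has the regularity that Lemma 3.1 requires.

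**Proposition 3.3.** *$V$ is a solution.*

*Proof.* Fix $m$. Write $a=\xi(m)$, let $v=V(\cdot,m)$ be extended by (2.2), and put $H(x,p)=H[V](x,m,p)$.

*Step 1: Test inequalities.* Let $f\in C^2$ satisfy $f(w)=v(w)$. We claim the following.

(A) If $a<w<m$ and $f\le v$ near $w$, then $\mathcal A^\pi f(w)+\mathcal J^\pi v(w)\le0$ for all $\pi\in\mathcal K$.

(B) If $a<w\le m$, $f\ge v$ near $w$, and $f'(w)>0$, then $-f''(w)\le H(w,f'(w))$.

For small $\rho>0$, let $S$ be the first time at which $X$ jumps or $|W-w|=\rho$. Then $S\le\tau$. Itô's formula before $S$, together with compensation of the jump at $S$, gives
$$\mathbf E\,v(W_S)=v(w)+\mathbf E(v-f)(W_{S-})+\mathbf E\int_0^S(\mathcal A^{\pi_t}f+\mathcal J^{\pi_t}v)(W_t)\,dt. \tag{3.8}$$
In case (A), $V(W_S,M_S)=v(W_S)$. If (A) failed for some $\pi$, holding that position would give $\mathbf E\,v(W_S)>v(w)$ for small $\rho$, contrary to (2.4).

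Suppose that (B) fails. Then
$$\mathcal A^\pi f(w)+\mathcal J^\pi v(w)\le-2\varepsilon_0(1+|\pi|^2)\qquad\text{for all }\pi\in\mathcal K .$$
For small $\pi$, this follows from $\ell(w)f'(w)>0$, and for the remaining $\pi$ it follows from $-f''(w)>H(w,f'(w))$. By continuity and the boundedness of $\mathcal J^\pi v$, the same bound holds near $w$ with $\varepsilon_0$ in place of $2\varepsilon_0$.

Because $V$ is non-increasing in $m$, we have $V(W_S,M_S)\le v(W_S)$, even when $w=m$. Thus, (2.4) and (3.8) give, for every strategy,
$$\mathbf P(\tau=\infty)\le v(w)-\varepsilon_0I,\qquad I=\mathbf E\int_0^S(1+|\pi_t|^2)\,dt.$$
Itô's formula also gives
$$1\le\rho^{-2}\,\mathbf E(W_{S-}-w)^2+\lambda\,\mathbf ES\le CI,$$
with $C$ independent of the strategy. These two bounds contradict the definition of $v(w)$, which proves (B).

*Step 2: Regularity in $w$.* Let $w_0$ be the smallest point of $[a,m]$ at which $v=v(m)$. On compact subsets of $(a,w_0)$, the one-sided derivatives of $v$ are bounded and bounded away from $0$. By (B) and (3.2), $-v''\le C$ there in the viscosity sense, so $v(x)+Cx^2/2$ is locally convex. Since $v$ is concave, it is $C^1$ on $(a,w_0)$.

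The function $H(x,v'(x))$ is therefore continuous. By (A) and (B), adding a second antiderivative of it to $v$ gives a function that is both concave and convex. Hence $v\in C^2(a,w_0)$, and $-v''=H(x,v')$. By (3.2),
$$-C\le\big((v')^2\big)'\le0\quad\text{on }(a,w_0), \tag{3.9}$$
with $C$ locally bounded in $m$.

If $a<w_0<m$, then $v'(w_0-)=0$. Otherwise, test functions with slope $v'(w_0-)/2$ and arbitrarily negative second derivative would contradict (B). On $(w_0,m)$, taking $f$ constant in (A) gives $\mathcal J^\pi v\le0$, and this extends to $w_0$ by continuity.

By (3.9), the functions $V_w(\cdot,m)$ are $\frac12$-Hölder on $[\xi(m),m]$, locally uniformly in $m$. Since $V$ is continuous, $V_w$ is jointly continuous. Together with Proposition 2.3, this proves (i) and (ii).

*Step 3: The diagonal.* Suppose that $u$ is differentiable at $m$, and put $p=V_w(m,m)$. For $y<m$, we have $u(y)\ge V(y,m)$, so $u'(m)\le p$.

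Suppose that $p>0$ and $u'(m)<p$. Since $v=u$ to the right of $m$, the function $v$ has a concave kink at $m$. Test functions with a fixed slope in $((u'(m))^+,p)$ and arbitrarily negative second derivative then contradict (B). Thus, $p=(u'(m))^+$, which is (iii). $\square$

We now construct a feedback strategy. Suppose that $e\cdot b>0$ for some $e\in\mathcal K$, and let
$$O=\{(w,m)\in\mathbf D:V_w(w,m)>0\}.$$
On $O$, the quotient in (3.1), with $h=V$ and $p=V_w$, is positive at large multiples of $e$. The observations preceding (3.2) then show that the supremum is attained. They also show that the maximizers are locally bounded and locally bounded away from $0$. Let $\pi^*$ be a Borel choice of maximizer on $O$, and set $\pi^*=0$ off $O$. Then $\mathcal L^{\pi^*}V=0$ on $\mathbf D$.

**Proposition 3.4.** *Suppose that $e\cdot b>0$ for some $e\in\mathcal K$. From every state in $\mathbf D$, there is an admissible strategy with $\pi_t=\pi^*(W_{t-},M_{t-})$ before $\zeta$, under which $dM^c$ before $\zeta$ is carried by $\{t:V_w(M_t,M_t)>0\}$.*

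*Proof.* Put $s=|\sigma^\top\pi^*|$. We first construct a weak solution of the equation without jumps,
$$dW=(\pi^*\cdot b-\ell)\,dt+s\,d\beta, \tag{3.10}$$
in which $\beta$ is a scalar Brownian motion.

On compact subsets of $O$, the drift, $s$, and $1/s$ are bounded. Girsanov's theorem and a time change give a solution, unique in law, until it reaches the floor or leaves all compact subsets of $O$. If the latter happens in finite time, then $W$ has a limit by Lemma 2.2, applied with $\nu=0$. At that time, the fund is either safe or at a state with $V_w=0$.

From a state $(w,m)$ with $V_w=0$, we keep $M=m$ as follows. With $\pi=0$, the fund drifts down to the point $w_0$ in the preceding proof. If $w_0=a:=\xi(m)$, the construction is finished. Otherwise, define $\kappa=(\pi^*\cdot b-\ell)/s^2$ on $[a,w_0)$, and set $\kappa=0$ elsewhere. The function $\kappa$ is bounded on $(-\infty,x]$ for each $x<w_0$, and
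$$\kappa\le C-\varepsilon_0s^{-2}\quad\text{on }[a,w_0). \tag{3.11}$$

Let $Y^j$ be a Brownian motion with drift $\kappa(Y^j)\vee(-j)$, started at $w_0$ and reflected downward there. It exists by Girsanov's theorem. Denote its driving Brownian motion by $\beta^j$. For $t'<t$ and $\varepsilon>0$, considering the last visit above $w_0-\varepsilon$ gives
$$|Y^j_t-Y^j_{t'}|\le\varepsilon+\operatorname{osc}_{[t',t]}\beta^j+C_\varepsilon(t-t').$$
Thus, a subsequence of $(Y^j,\beta^j)$ converges in law to a continuous pair $(Y,\beta)$. The process $Y_t-\beta_t-Ct$ is non-increasing, so $Y$ is a semimartingale with martingale part $\beta$. In particular, $Y$ spends no time at $w_0$.

The finite-variation parts of the $Y^j$ have uniformly bounded expected variation on bounded time intervals. By Tanaka's formula, their expected occupation densities are uniformly bounded. We may therefore approximate $\kappa$ in $L^1$ by continuous functions on compact subsets of $(-\infty,w_0)$ and pass to the limit in the drift there. This gives
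$$Y_t=w_0+\beta_t+\int_0^t\kappa(Y_v)\,dv-L_t,$$
in which the integral converges absolutely, and $L$ is continuous, non-decreasing, and grows only on $\{Y=w_0\}$.

The process $Y$ reaches $a$ in finite time, because $Y_t-\beta_t-Ct$ is non-increasing and $Y\le w_0$. Up to that time, define
$$A_t=\int_0^t\frac{\mathbf 1_{\{Y_v<w_0\}}}{s(Y_v)^2}\,dv+\frac{L_t}{\ell(w_0)}.$$
This clock is continuous and strictly increasing, and it is finite by (3.11). The process $W=Y\circ A^{-1}$ has the coefficients of (3.10) below $w_0$. At $w_0$, it has drift $-\ell(w_0)$ and no volatility. Hence it solves (3.10), and it never exceeds $m$.

On an enlarged space, write $s\,d\beta=\pi^*\cdot\sigma\,dB$. The set of pairs consisting of an initial state and the law of a solution of (3.10) with the stated property of $M^c$ is Borel. By measurable selection, the law can be chosen as a universally measurable function of the state. Run this solution until an independent exponential time of rate $\lambda$, add the jump $\pi^*\cdot Z$ with $Z\sim\nu/\lambda$, and restart. There are finitely many restarts in each bounded time interval, so the strategy is admissible. $\square$

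The following theorem collects these results. It applies to both choices of the floor.

**Theorem 3.5.** *In the market of Section 2 and under Assumption 2.1, the following hold on $\mathbf D$.*

*(a) The function $V=1-\phi$ is the largest solution of (i)–(iii). If $w_s<\infty$, it is the only solution.*

*(b) For every admissible strategy,*
$$\mathbf P^{w,m}(\tau<\infty)=\phi(w,m)+\mathbf E\int_0^\zeta(-\mathcal L^{\pi_t}V)(W_t,M_t)\,dt+\mathbf E\int_0^\zeta\big(u'(M_t)\big)^-\,dM^c_t. \tag{3.12}$$
*Both integrals are non-negative, and the strategy is optimal if and only if both vanish almost surely.*

*(c) Piecewise constant strategies adapted to $X$ approach the infimum. If $e\cdot b>0$ for some $e\in\mathcal K$, then the feedback strategy of Proposition 3.4 attains it.*

*Proof.* Proposition 3.3 and Corollary 3.2 give (a) and the first assertion of (c). For $T=\tau\wedge T_N$, inequality (2.4) gives
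$$\mathbf P(\tau=\infty)\le\mathbf E\,V(W_T,M_T)\le\mathbf P(T_N<\tau).$$
Letting $N\uparrow w_s$ in (3.5) and using (2.3) proves (b). Under the strategy of Proposition 3.4, the first integral in (3.12) vanishes by the choice of $\pi^*$, and the second vanishes by (3.4). $\square$

**Remark 3.1.** In an unconstrained market, the condition in (c) is simply $b\ne0$. Condition (3.4) reduces to the boundary condition $\phi_m(m,m)=0$ of ABY where $u$ increases. Theorem 4.2 shows that the positive part in (3.4) cannot be dropped.

Without upward jumps, the boundary-value problem separates.

**Corollary 3.6.** *Suppose that the fund cannot jump upward. For each $a\in(0,w_s)$, there is a unique $G_a\in C^2[a,w_s)$, extended by $0$ below $a$, such that*
$$-G_a''=H[G_a](\cdot,G_a'),\qquad G_a(a)=0,\quad G_a'(a)=1,\quad G_a'>0. \tag{3.13}$$
*If $w_s<\infty$, then $G_a$ is a positive multiple of $U_a$. For $\alpha m\le w\le m<w_s$, the minimum probability of drawdown is*
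$$\phi(w,m)=1-\frac{G_{\alpha m}(w)}{G_{\alpha m}(m)}\exp\left(-\int_m^{w_s}\eta(y)\,dy\right),\qquad\eta(y)=\frac{G'_{\alpha y}(y)}{G_{\alpha y}(y)}. \tag{3.14}$$
*If the integral is finite, as it is when $w_s<\infty$, then a strategy is optimal if and only if $\mathcal L^{\pi_t}G_{\alpha M_t}(W_t)=0$ for almost every $t<\zeta$, almost surely.*

*Proof.* We first show that, with or without upward jumps,
$$U_a'>0\ \text{ on }[a,w_s)\qquad\text{if }w_s<\infty. \tag{3.15}$$
Otherwise, let $w_0<w_s$ be the first zero of $U_a'$. By concavity and continuity, $U_a=1$ on $[w_0,\infty)$, so $w_0>a$. For $a<w<w_0$,
$$\mathcal J^\pi U_a(w)\le\lambda(1-U_a(w))\le\lambda(w_0-w)U_a'(w).$$
Near $w_0$, we have $\lambda(w_0-w)\le\ell(w)/2$, so (3.3) gives $-U_a''\le CU_a'$. This contradicts $U_a'(w_0)=0$.

Now assume that there are no upward jumps. Then $H[G](w,G'(w))$ depends only on $G$ restricted to $[a,w]$. On a compact interval where $G'>0$, only positions with $|\pi|\ge\varepsilon_0$ matter in (3.1). Hence two solutions of (3.13) satisfy
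$$|G''-\tilde G''|(w)\le C\sup_{[a,w]}|G'-\tilde G'|,$$
and they agree by Gronwall's lemma. For existence, take $U_a/U_a'(a)$ if $w_s<\infty$. If $w_s=\infty$, use the payouts $c(\cdot\wedge N)$, whose safe levels are finite. By uniqueness, their solutions on $[a,N]$ are consistent.

Equation (3.3) is positively homogeneous. The same uniqueness argument therefore shows that, for the drawdown floor, $V(\cdot,m)$ is a non-negative multiple of $G_{\alpha m}$ on $[\alpha m,m]$. Thus, $V_w(m,m)=\eta(m)u(m)$, and (3.4) gives $u'=\eta u$ almost everywhere.

If $w_s<\infty$, the condition $u(w_s-)=1$ gives (3.14). The integral is finite because $u(w_s-)>0$ and, by concavity, $\eta(y)\le1/((1-\alpha)y)$.

If $w_s=\infty$, let $h$ be one minus the right side of (3.14). The bound $u\le1$ gives $V\le h$. On $\{m<N\}$, the function $h$ is a constant multiple of the value function for the payout $c(\cdot\wedge N)$. So $h$ is a solution, and $h\le V$ by Theorem 3.5(a).

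The last assertion follows from (3.12), because $u'>0$. $\square$

**Remark 3.2.** Take $n=1$, $\mathcal K=\mathbf R$, $\nu=0$, and $b=\mu-r>0$, and put $\delta=b^2/(2\sigma^2)$. Then $H=\delta p/\ell(w)$, and
$$\pi^*(w)=\frac{2(c(w)-rw)}{\mu-r},\qquad G_a(w)=\int_a^w\exp\left(-\int_a^y\frac{\delta\,dx}{c(x)-rx}\right)dy .$$
In the notation of ABY, $G_{\alpha m}(w)=g(w,m)$ and $\eta(m)=f(m)+\frac d{dm}\log g(m,m)$. Thus, Corollary 3.6 recovers their Theorem 3.1.

For $c(w)=rw+L$ with $L>0$, we obtain $\eta(y)=k/(e^{k(1-\alpha)y}-1)$ with $k=\delta/L$. This is integrable at infinity, so $\phi(w,m)<1$ for $w>\alpha m$. Proposition 4.3 in the version of ABY dated 11 December 2015 asserts that $\phi\equiv1$ for this payout, and it therefore needs correction.

## 4. Optimally controlled portfolio value under upward jumps

In this section, $V$ and $u$ refer to the drawdown floor, and $w_s<\infty$. We call a strategy *myopic* if
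$$\mathcal L^{\pi_t}U_{\alpha M_t}(W_t)=0\qquad\text{for almost every }t<\zeta,\text{ almost surely.}$$
By Theorem 3.5(b), this says that the manager follows the ruin-minimizing rule for the current floor. Without upward jumps, Corollary 3.6 shows that the myopic strategies are exactly the optimal ones.

We first measure how much upward jumps can help a small fund.

**Theorem 4.1.** *Suppose that the payout is a constant $c>0$. Then*
$$\lim_{m\downarrow0}\frac{\log(1-\phi(m,m))}{\log m}=\begin{cases}\min\left\{2,\dfrac1{1-\alpha}\right\},&\text{if the fund can jump upward,}\\[2mm]\dfrac1{1-\alpha},&\text{otherwise.}\end{cases}$$

*Proof.* For the upper bound on $u$, take any $q>1$ smaller than the claimed limit. Define
$$f(x)=\begin{cases}\big(1+q(x-1)-\varepsilon(x-1)^2\big)^+,&x\le1,\\ x^q,&x\ge1.\end{cases}$$
Since $q(1-\alpha)<1$, we can choose $\varepsilon>0$ so that $f(\alpha)>0$. The function $f$ is non-decreasing. On $[\alpha,1]$, it satisfies $f'\ge q$, $f''=-2\varepsilon$, and
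$$f(x+y)-f(x)\le C\big(y^++(y^+)^q\big).$$

Let $F(w,m)=m^qf(w/m)$. Then $F_m(m,m)=0$, and $F(x,m)=F(x,x)$ for $x>m$. With $\theta=\pi/m$ and $\alpha m\le w\le m<w_s$,
$$m^{-q}\mathcal L^\pi F\le C|\theta|+C\int\big((\theta\cdot z)^+\big)^q\nu(dz)-\varepsilon|\sigma^\top\theta|^2-\frac{q\,\ell(w)}m .$$
Either the integral vanishes, or $q<2$ and it is at most $C|\theta|^q$. In both cases, the right side is at most $C-q\ell(w)/m$, which is negative for all $m$ up to some $m_0>0$. Thus, $F(W,M)$ stopped at $\tau\wedge T_{m_0}$ is a non-negative supermartingale, and
$$u(m)\le(m/m_0)^q .$$

For the lower bounds, concavity and (3.4) give
$$u'(m)\le V_w(m,m)\le\frac{u(m)}{(1-\alpha)m}.$$
Hence $u(m)\ge(m/w_s)^{1/(1-\alpha)}$.

Suppose that the fund can jump upward. Because $\mathcal K$ is a cone, there is $\pi_0\in\mathcal K$ with $\lambda_0:=\nu\{z:\pi_0\cdot z\ge w_s\}>0$. For $\alpha m<w<m$,
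$$0\ge\mathcal L^{\pi_0}V\ge\tfrac12|\sigma^\top\pi_0|^2V_{ww}-CV_w+\lambda_0-\lambda u(m). \tag{4.1}$$
For small $m$, the upper bound gives $\lambda u(m)\le\lambda_0/2$. Then (4.1) shows that $V_w>0$ on $(\alpha m,m)$, and that $V_{ww}\le-\varepsilon_0$ wherever $V_w\le\lambda_0/(4C)$. Since $V_w$ is non-increasing in $w$,
$$V_w(w,m)\ge\min\{\lambda_0/(4C),\ \varepsilon_0(m-w)\}.$$
Integrating over $(\alpha m,m)$ gives $u(m)\ge\varepsilon_0m^2$ for small $m$. $\square$

**Example 4.1.** Consider one asset that is subject to crashes: $n=1$, the measure $\nu\ne0$ is carried by $(-1,0)$, and $\bar b>0$. Let the payout be constant.

The function $U_a$ for $\mathcal K=[0,\infty)$ is concave on $[a,\infty)$. For $\pi<0$, the bracket in (3.1) is therefore at most $(\pi\bar b-\ell)U_a'<0$. By Theorem 3.5(a), allowing short sales does not change $U_a$, and myopic strategies never sell short. Starting from $(m,m)$, they survive with probability $m^{1/(1-\alpha)+o(1)}$.

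With $\mathcal K=\mathbf R$, however, a short position lets the fund jump upward. If $\alpha>1/2$, the optimal survival probability is $m^{2+o(1)}$. Thus, the ruin-minimizing rule is worse by an unbounded factor as $m\downarrow0$, however rare the crashes are. For small $m$, every optimal strategy sells short with positive probability, although the asset has a positive expected excess return. $\square$

Our last result determines when the ruin-minimizing rule remains optimal.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$, and suppose that $e\cdot\bar b>0$ for some $e\in\mathcal K$. The following are equivalent.*

1. *The fund cannot jump upward.*
2. *For every payout satisfying Assumption 2.1 with $w_s<\infty$, and from every state in $\mathbf D$, some myopic strategy is optimal.*

*If (1) fails, there are such a payout and a level $m<w_s$ with $u'(m)<0$. Under every optimal strategy from $(m,m)$, the maximum can leave $m$ only by a jump.*

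*Proof.* If (1) holds, then $e\cdot b\ge e\cdot\bar b>0$. An optimal strategy exists by Theorem 3.5(c), and it is myopic by Corollary 3.6.

Suppose that (1) fails. Fix a constant payout $c$, and take $\pi_0$ and $\lambda_0$ as in (4.1). By Theorem 4.1, there is $m_2<c/r$ with $u(m_2)<\lambda_0/\lambda$. Choose $m_1\in(0,\alpha m_2)$.

For small $\varepsilon>0$, let $c_\varepsilon(w)$ equal $rw+\varepsilon$ on $(0,m_1]$, equal $c$ on $[\alpha m_2,\infty)$, and be linear in between. This payout satisfies Assumption 2.1 with safe level $c/r$. Denote its value functions by $V^\varepsilon$ and $u^\varepsilon$. Payouts below $\alpha m_2$ are irrelevant when the maximum is $m_2$, so $u^\varepsilon(m_2)=u(m_2)$.

Fix $\alpha m_1<w_1<w_2<m_1$. From $(w_1,m_1)$, hold the position $2\varepsilon e/(e\cdot\bar b)$. Until it leaves $(\alpha m_1,m_1)$, the fund equals $w_1+\varepsilon Z_t$, where
$$Z_t=\frac{2\,e\cdot X_t}{e\cdot\bar b}-t$$
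is a Lévy process with $\mathbf EZ_1=1$. By the strong law, $\varepsilon Z_{t/\varepsilon}\to t$ locally uniformly. Hence, with probability tending to $1$, the fund enters $[w_2,m_1)$ before leaving $(\alpha m_1,m_1)$. By (2.4),
$$V^\varepsilon(w_2,m_1)-V^\varepsilon(w_1,m_1)\to0 .$$

By concavity, $V^\varepsilon_w(\cdot,m_1)\to0$ uniformly on $[(w_1+w_2)/2,w_2]$. That interval also contains points $x_\varepsilon$ with $V^\varepsilon_{ww}(x_\varepsilon,m_1)\to0$: take a zero of $V^\varepsilon_w$ if there is one, and otherwise use the mean value theorem. Inequality (4.1) holds for $V^\varepsilon$ with $C$ independent of $\varepsilon$. Evaluating it at $(x_\varepsilon,m_1)$ gives
$$\liminf_{\varepsilon\downarrow0}u^\varepsilon(m_1)\ge\lambda_0/\lambda>u(m_2).$$

Fix a small $\varepsilon$, and drop the superscript. The locally Lipschitz function $u$ satisfies $u(m_1)>u(m_2)$, so $u'(m)<0$ at some $m\in(m_1,m_2)$. Then $\int_m^y(u'(x))^-dx>0$ for every $y>m$. By (3.12), an optimal strategy cannot let $M$ leave $m$ continuously.

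It remains to show that every myopic strategy does so. By (3.15), $U'_{\alpha m}(m)>0$. While $M=m$ and $W$ is near $m$, the equation $\mathcal L^\pi U_{\alpha m}=0$ therefore forces $|\pi|\ge\varepsilon_0$. The ratio of the drift of $W$ to its variance rate is then bounded. In the clock of its quadratic variation and before the first jump, $W-m$ is a Brownian motion with bounded drift, and so it becomes positive immediately. Thus, no myopic strategy is optimal from $(m,m)$, and (2) fails. $\square$

**Remark 4.1.** In the Black–Scholes market with an infinite horizon, the optimal strategy of ABY lets the maximum rise toward the safe level. Upward jumps give a reason to hold it back. A continuous rise lifts the floor and can shut the fund out of a region of low payouts, whereas a jump can carry the fund across the costly region at once.
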